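# Tight Bounds for Memoryless Randomizations of Johnson's Algorithm for MAX SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnson's algorithm for MAX SAT decides each variable by comparing two numbers, the supports of its two values. We study randomized versions under a worst-case variable order. If the assignment probability is a fixed function of the two supports, then the best possible approximation ratio is exactly $(4+\sqrt7)/9\approx0.7384$. No other weighting of clause lengths does better. The canonical randomization, for which Poloczek and Schnitger proved the upper bound $17/23$, has ratio exactly $\sqrt3-1$.

We also characterize, up to null sets, the memoryless rules that reach $3/4$ from the weights of unit and non-unit clauses. It follows that the probability adjustment of the Slack–Algorithm is the smallest possible almost everywhere. Finally, an algorithm that observes only Johnson's supports has ratio below $0.7482$, even with unlimited memory.

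## 1 Introduction

An instance of MAX SAT is a CNF formula with a nonnegative weight $w_C$ for each clause $C$. The task is to maximize the weight of the satisfied clauses. We assume that no variable occurs twice in a clause.

Johnson's algorithm [6] fixes the variables one after the other. Each clause that is still open supports each of its $k$ unassigned literals with the amount $w_C2^{-k}$, and the value with the larger support wins. Its ratio is $2/3$ [3], and somewhat more in a random order [4].

Poloczek and Schnitger [10] examined the *canonical randomization* (CR), which picks a value with probability proportional to its support. They proved that its ratio is at most $17/23$. They then obtained ratio $3/4$ with the Slack–Algorithm, which shifts the probabilities of CR by an amount that depends on the weight of the unit clauses. Van Zuylen [13] gave a simpler $3/4$ approximation and a framework for deriving such algorithms. Buchbinder, Feldman, Naor and Schwartz [2] arrived at an equivalent algorithm; see [11, 12].

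Earlier limits for randomized online algorithms concern the input models classified by Pena and Borodin [8]. Without any information on clause lengths the best ratio is $2/3$, as shown by Azar, Gamzu and Roth [1]. With the length of every clause it is $3/4$, as shown by Poloczek [9]. Lalani [7] recently extended the latter bound to algorithms that see the clauses in full.

These results do not say how good CR is, or whether a better function of the two supports reaches $3/4$. Nor do they say whether the adjustment of the Slack–Algorithm is forced by the problem or only by the analysis. We answer these three questions.

### 1.1 Our Contributions.

Throughout, the formula and the variable order are fixed in advance by an adversary. Ratios refer to the expected satisfied weight. We write $W$ for the total weight and Opt for the optimum. Sat and Unsat denote the weights satisfied and falsified by the algorithm.

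A *weighting* is a sequence $a_1,a_2,\dots$ of positive numbers. The *support* $\mu_b$ of the decision $x=b$ is $\sum a_{|C|}w_C$. The sum ranges over the open clauses that this decision satisfies, and $|C|$ counts unassigned literals. There are two *standard* weightings:

- Johnson's weighting $a_k=2^{1-k}$;
- the weighting of [10], with $a_1=1$ and $a_k=1/2$ for $k\ge2$.

A *support rule* sets $x=1$ with probability $\varphi(\mu_1,\mu_0)$, using a fresh coin for each variable. Here $\varphi$ is any fixed Borel function. It need not be continuous, monotone, symmetric or scale invariant.

**Theorem 1.1.** *For every weighting, every support rule has ratio at most*
$$\frac{4+\sqrt7}{9}\approx0.7384,$$
*even on satisfiable 2CNF formulae. For either standard weighting, the support rule in Fig. 1 achieves this ratio on all CNF formulae.*

Thus every support rule stays below $17/23\approx0.7391$, which to our knowledge was the best bound for CR alone. We also determine the ratio of CR, and of its variant that first cancels equal weights of the unit clauses $x$ and $\bar x$. This variant is not a support rule.

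**Theorem 1.2.** *For either standard weighting, the ratio of CR is exactly $\sqrt3-1\approx0.7321$. With cancellation it is exactly $(8-2\sqrt2)/7\approx0.7388$.*

The hard formulae of [10] do not distinguish the two variants. Theorem 1.2 shows that cancellation does improve the worst case.

The Slack–Algorithm and van Zuylen's algorithm use four numbers. Let $w_b$ be the weight of the current unit clauses satisfied by $x=b$, and let $f_b$ be the weight of the longer open clauses satisfied by $x=b$. We call $(w_1,w_0,f_1,f_0)$ the *profile* of $x$. A *local rule* sets $x=b$ with a probability $p_b$ that is a fixed Borel function of the profile, again using fresh coins. Put
$$\sigma=2w_1+f_1-2w_0-f_0,\qquad \Gamma=w_0-w_1+p_1f_0-p_0f_1 .$$

**Theorem 1.3.** *If a local rule has ratio at least $3/4$ on satisfiable 2CNF formulae, then*
$$(p_1-p_0)\,\sigma\ \ge\ |\Gamma| \tag{1.1}$$
*for Lebesgue-almost every profile. Conversely, if (1.1) holds for every profile, then $\mathbb E[\mathrm{Sat}]\ge(2\,\mathrm{Opt}+W)/4$ on all CNF formulae.*

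The converse is the analysis of [10], and our contribution is the necessity. Among the probabilities allowed by (1.1), the Slack–Algorithm chooses the one closest to that of CR. Decreasing its adjustment on any set of profiles of positive measure therefore destroys the ratio $3/4$.

Our last result shows that no use of the supports alone can give $3/4$.

**Theorem 1.4.** *Fix a weighting. Consider randomized online algorithms with unlimited memory that are told only the number of variables and, in each step, the two supports. Their ratio on satisfiable 2CNF formulae is bounded by a constant less than $3/4$ that depends only on $a_1/a_2$. For the standard weightings it is at most $\frac34-\frac5{2632}<0.7482$.*

We do not claim that this last constant is tight.

Our main tool is a converse to the potential method: a local rule either admits a simple potential argument or has a hard satisfiable formula. The construction generalizes the layered formula in the appendix of [10]. Finding hard instances by linear programming is in the spirit of Feige and Jozeph's work on oblivious algorithms for MAX DICUT [5]. In our setting, however, what a variable sees depends on earlier decisions.

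### 1.2 Organisation of the Paper.

Sect. 2 develops the hard formulae and proves Theorem 1.3. Sect. 3 treats support rules and proves Theorem 1.1. Algorithms with memory are the subject of Sect. 4. The appendix contains the proof of Theorem 1.2.

## 2 Hard Formulae for Local Rules

### 2.1 A Single Step of a Local Rule.

We begin with a version of the accounting in [10] that has free parameters. Fix an optimal assignment $\pi$. An open clause is *good* if $\pi$ satisfies one of its unassigned literals, and *bad* otherwise.

Choose $\delta>0$ and numbers $B_k\in[\delta,1]$ with $B_0=1$. Per unit of weight, a satisfied clause has *budget* $0$, a good clause has budget $\delta$, and a bad clause of length $k$ has budget $B_k$. A falsified clause has budget $B_0$. The total budget starts at no more than $\delta\,\mathrm{Opt}+W-\mathrm{Opt}$ and ends at Unsat. If it never increases in expectation, then $\mathbb E[\mathrm{Sat}]\ge(1-\delta)\mathrm{Opt}$.

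Suppose that $x$ receives the value $\pi_x$ with probability $p$. Call the literal of $x$ satisfied by $\pi$ the *true literal*, and the other one the *false literal*. Per unit of weight, the budget of a clause of length $k$ drops in expectation by at least
$$
\begin{array}{ll}
\delta-(1-p)B_{k-1}&\text{if it contains the true literal,}\\
\delta(1-p)&\text{if it is good and contains the false literal (so }k\ge2),\\
B_k-pB_{k-1}&\text{if it is bad and contains the false literal.}
\end{array}\tag{2.1}
$$

For a profile and a value $b\in\{0,1\}$ we abbreviate
$$p=p_b,\quad g=w_b,\quad h=w_{1-b},\quad f=f_b,\quad e=f_{1-b}.$$
With two further parameters $\alpha,\beta$ we define the *surplus*
$$S_b=\alpha g+\beta h+\delta(f+e)-(1-p)(g+\beta f)-p(h+\alpha e). \tag{2.2}$$
If $\alpha=\delta$ and $B_k=\beta$ for all $k\ge1$, then by (2.1) the expected drop of the total budget is at least $S_{\pi_x}$. The next theorem says that every successful rule has a nonnegative surplus for some choice of parameters.

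**Theorem 2.1.** *Let $\delta\ge0$, and suppose that a local rule has $\mathbb E[\mathrm{Unsat}]\le\delta W$ on all satisfiable 2CNF formulae. Then there are $\alpha\in[0,\delta]$ and $\beta\ge0$ such that $S_0\ge0$ and $S_1\ge0$ for almost every profile.*

### 2.2 An Overview of the Analysis.

We regard good and bad unit clauses as two commodities. A variable consumes the amounts $g$ and $h$. If its longer clauses are suitably chosen 2-clauses, it produces the expected amounts $pe$ and $(1-p)f$. Good unit clauses can also be put directly into the formula. Bad ones cannot, because the formula has to be satisfiable.

A *type* $\tau=(Q,b)$ consists of a compact axis-parallel cube $Q\subset(0,\infty)^4$ of profiles, of positive volume, and a value $b$. Let $\langle\cdot\rangle_\tau$ denote the average over $Q$, and put
$$v(\tau)=\Big(\langle pe-g\rangle_\tau,\ \langle(1-p)f-h\rangle_\tau,\ \langle(1-p)g+ph-\delta(f+e)\rangle_\tau\Big).$$
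The first two coordinates are net productions. The third is the falsified weight minus $\delta$ times the weight of the 2-clauses that start at the variable. Adding a good unit clause corresponds to $v_*=(1,0,-\delta)$. Let $\mathcal K$ be the cone of finite nonnegative combinations of $v_*$ and the vectors $v(\tau)$.

**Lemma 2.1.** *Under the hypothesis of Theorem 2.1, no vector in $\mathcal K$ has three positive coordinates.*

We first derive the theorem from the lemma.

*Proof of Theorem 2.1.* Separate $\mathcal K$ from the open positive orthant. This gives a nonzero vector $(\alpha,\beta,\theta)\ge0$ whose inner product with every element of $\mathcal K$ is at most zero.

Let $Q=[0.01,0.02]^2\times[1,1.01]^2$. The second coordinate of $v(Q,0)+v(Q,1)$ is at least $1-0.04$. After adding a large multiple of $v_*$, the first coordinate is positive as well. Thus $\theta=0$ would force $\alpha=\beta=0$, and we may normalize $\theta=1$.

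Now $v_*$ gives $\alpha\le\delta$. The inner product with $v(Q,b)$ equals $-\langle S_b\rangle_{(Q,b)}$. Hence $S_b$ has a nonnegative average on every cube, and so it is nonnegative almost everywhere. □

### 2.3 How to Turn Profiles into a Formula?

The unit clauses that a variable sees are random, and the rule may be discontinuous. We deal with this by choosing the clause weights at random as well.

*Proof of Lemma 2.1.* Suppose that all coordinates of $v=uv_*+\sum_\tau\lambda_\tau v(\tau)\in\mathcal K$ are positive. Put
$$G=u+\sum_\tau\lambda_\tau\langle pe\rangle_\tau,\qquad H=\sum_\tau\lambda_\tau\langle(1-p)f\rangle_\tau .$$
Then $G>\sum\lambda_\tau\langle g\rangle_\tau$ and $H>\sum\lambda_\tau\langle h\rangle_\tau$. Splitting each cube into equal subcubes, and sharing $\lambda_\tau$ equally among them, changes none of $v,G,H$. After a fine enough subdivision we therefore have
$$G>\sum_\tau\lambda_\tau\max_\tau g,\qquad H>\sum_\tau\lambda_\tau\max_\tau h. \tag{2.3}$$

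*The formula.* The variables form layers $0,1,\dots,L$, processed in this order and followed by one variable $t$. Each variable $x$ has a planted value, and $\hat x$ denotes the literal that this value satisfies. The planted value of $t$ is $1$.

Each of the layers $1,\dots,L$ contains $\lfloor\lambda_\tau n\rfloor$ variables of type $\tau=(Q,b)$. Such a variable $x$ has planted value $b$. It independently draws a *target* profile uniformly from $Q$, which we write as $(g_x,h_x,f_x,e_x)$.

On the profile $(0,0,1,1)$ the rule chooses some value with probability $p^\circ\le1/2$. Layer $0$ contains $\lceil nH/(1-p^\circ)\rceil$ variables with this planted value and with $f_x=e_x=1$.

For $x$ in layer $i$ and $y$ in layer $i+1$ we introduce

- the clause $\hat x\vee\neg\hat y$ with weight $f_xh_y/(nH)$, for all $i\ge0$;
- the clause $\neg\hat x\vee\hat y$ with weight $e_xg_y/(nG)$, for all $i\ge1$.

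The unit clause $\hat y$ gets weight $g_y$ in layer $1$ and weight $ug_y/G$ in layers $2,\dots,L$.

By (2.3), the two kinds of clauses leading from $x$ to the next layer have total weights at most $f_x$ and $e_x$. We raise these totals to exactly $f_x$ and $e_x$ by adding the clauses $\hat x\vee t$ and $\neg\hat x\vee t$. This is done in layer $L$ too. The planted assignment satisfies every clause.

*The run.* When a variable $y$ of layer $i+1$ is processed, it has $(g,h,f,e)=(\gamma_ig_y,\eta_ih_y,f_y,e_y)$, where
$$\gamma_i=\frac{un+\sum_{\hat x\text{ set true}}e_x}{nG},\qquad \eta_i=\frac{\sum_{\hat x\text{ set false}}f_x}{nH}.$$
The sums range over layer $i$, and as an exception $\gamma_0=1$. These factors are bounded uniformly in $n$.

We claim that, for fixed $L$, each pair $(\gamma_i,\eta_i)$ tends to $(1,1)$ in probability as $n\to\infty$. For $i=0$ this is the law of large numbers.

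For the induction step, condition on the targets and decisions of layers $0,\dots,i$. These are independent of the targets of layer $i+1$, because the totals $f_x,e_x$ do not depend on later targets. Hence the variables of layer $i+1$ are conditionally independent. The profile of a variable of type $(Q,b)$ is uniform on the box obtained from $Q$ by stretching two coordinates by $\gamma_i$ and $\eta_i$. As these factors tend to one, this distribution tends in total variation to the uniform distribution on $Q$. So the conditional expectations of $\gamma_{i+1}$ and $\eta_{i+1}$ tend to one in probability. Their conditional variances are $O(1/n)$, and the claim follows.

By the same convergence, the expected weight falsified while any one of the layers $1,\dots,L$ is processed equals
$$n\sum_\tau\lambda_\tau\langle(1-p)g+ph\rangle_\tau+o(n).$$
The expected total weight is at most $Ln\big(u+\sum\lambda_\tau\langle f+e\rangle_\tau\big)+An$, where $A$ does not depend on $L$ or $n$. If $v_3>0$ denotes the third coordinate of $v$, then
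$$\mathbb E[\mathrm{Unsat}-\delta W]\ge n(Lv_3-\delta A)-o(n).$$
This is positive if first $L$ and then $n$ is large. Some fixed choice of targets then contradicts the hypothesis. □

### 2.4 Which Rules Reach $\frac34$?

*Proof of Theorem 1.3.* Apply Theorem 2.1 with $\delta=1/4$. As the profile approaches $(0,0,1,1)$, the sum $S_0+S_1$ approaches $1-\alpha-\beta$, whatever the probabilities are. As the profile approaches $(1,1,0,0)$, the surplus $S_1$ approaches $\alpha+\beta-1$. Therefore $\alpha+\beta=1$.

Write $\alpha=(1-\kappa)/2$ and $\beta=(1+\kappa)/2$. Then $\kappa\ge1/2$, since $\alpha\le1/4$. Substitution in (2.2) gives
$$4S_1=(p_1-p_0)\sigma+2\kappa\Gamma,\qquad 4S_0=(p_1-p_0)\sigma-2\kappa\Gamma. \tag{2.4}$$
Hence $(p_1-p_0)\sigma\ge2\kappa|\Gamma|\ge|\Gamma|$ almost everywhere.

For the converse, take $\alpha=\delta=1/4$ and $B_k=\beta=3/4$ for $k\ge1$. By (1.1) and (2.4) with $\kappa=1/2$, the total budget never increases in expectation. Its initial value is $\frac14\mathrm{Opt}+\frac34(W-\mathrm{Opt})$, which gives the stated guarantee. □

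To compare (1.1) with the Slack–Algorithm, assume $\sigma>0$. Let $\Delta=2w_1+f_1+2w_0+f_0$ and write $p_1=(2w_1+f_1)/\Delta+\varepsilon$, so that CR has $\varepsilon=0$. As in [10], expansion gives
$$(p_1-p_0)\sigma=\frac{\sigma^2}\Delta+2\varepsilon\sigma,\qquad\Gamma=\varepsilon(f_0+f_1)-\frac{\sigma(w_0+w_1)}\Delta .$$
Thus (1.1) forces
$$\varepsilon\ \ge\ \frac{\sigma(w_0+w_1-\sigma)}{\Delta(2\sigma+f_0+f_1)}.$$
The Slack–Algorithm uses exactly this value when it is positive, and $\varepsilon=0$ otherwise. Van Zuylen's algorithm instead chooses the probability that minimizes $|\Gamma|$.

## 3 The Best Support Rule

### 3.1 The Upper Bound.

A support rule cannot tell a variable with only unit clauses from one with only 2-clauses. For the former it should follow the larger support. For the latter this may create many bad unit clauses.

**Lemma 3.1.** *Suppose that a support rule, for any weighting, has ratio $1-\delta$ on satisfiable 2CNF formulae. Then for every $R\ge1$ there is $p\in[0,1]$ such that $\ell(p)=(1-p)R+p$ satisfies*

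*(a) $\ell(p)\le\delta(R+3)$;*

*(b) $p\,\ell(p)\le\delta(1+2pR)$, provided $p\ge1/2$.*

*Proof.* On 2CNF formulae the rule is local, with $\mu_b=a_1w_b+a_2f_b$. Take $\alpha,\beta$ from Theorem 2.1.

The profiles with given positive supports form a rectangle. By Fubini's theorem, for almost every pair of supports we have $S_0,S_1\ge0$ almost everywhere on its rectangle. The probabilities are constant there, so $S_0$ and $S_1$ are continuous there. Hence they are also nonnegative at the corners $f_1=f_0=0$ and $w_1=w_0=0$.

Approach $(R,1)$ by such pairs, along a sequence on which $\varphi$ has a limit $p$. In the limit, after multiplication by $a_1$ or $a_2$, the corners give
$$\alpha R+\beta\ge\ell(p), \tag{3.1}$$
$$\delta(R+1)\ge p\beta+(1-p)\alpha R, \tag{3.2}$$
$$\delta(R+1)\ge(1-p)\beta R+p\alpha. \tag{3.3}$$

Adding (3.2) and (3.3) for $R=1$ shows $\alpha+\beta\le4\delta$. For general $R$ we now get
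$$\ell(p)\le\alpha(R-1)+(\alpha+\beta)\le\delta(R+3).$$
If $p\ge1/2$, then (3.1) and (3.2) give
$$p\,\ell(p)\le p\alpha R+p\beta\le\delta(R+1)+(2p-1)\alpha R\le\delta(1+2pR).\qquad\square$$

*Proof of the upper bound in Theorem 1.1.* Choose
$$R=4-\sqrt7,\qquad p^*=\frac1{3-R}=\frac{1+\sqrt7}6,\qquad\delta^*=\frac{5-\sqrt7}9 .$$
Then $\ell(p^*)=(14-4\sqrt7)/3=\delta^*(R+3)$. Since $\ell$ is decreasing, part (a) gives $\delta\ge\delta^*$ if $p\le p^*$.

For $p\ge p^*$ consider the concave function $p\,\ell(p)-\delta^*(1+2pR)$. It vanishes at $p^*$, because $1+2p^*R=p^*(R+3)$. At $p=1$ it equals $1-\delta^*(9-2\sqrt7)>0.02$. It is therefore nonnegative on $[p^*,1]$, and part (b) gives $\delta\ge\delta^*$. □

### 3.2 Budgets for Long Clauses.

For the matching algorithm we must handle clauses of every length. Johnson's weighting almost ignores long clauses, so their budgets have to depend on their length.

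Let $R\ge1$ be the larger support divided by the smaller one. We consider rules that choose the *majority value*, the one with the larger support, with a probability $p=p(R)\ge1/2$. If only one support is positive, the rule follows it.

In the rest of Sect. 3 and in the appendix, $a_k=2^{1-k}$. Let $3\le D\le4$. Call a sequence $(c_k)$ *admissible* if $c_0=D$, $c_1=3$, and
$$1\le c_k\le3,\qquad1\le2c_k-c_{k-1}\le2\qquad(k\ge2).$$
Define
$$T_k(p)=\frac{1-(1-p)c_{k-1}}{a_k},\qquad F_k(p)=\frac{c_k-p\,c_{k-1}}{a_k},\qquad F_*(p)=2(1-p).$$

**Lemma 3.2.** *Suppose that, for an admissible sequence and all $R\ge1$, the probability $p=p(R)$ satisfies*

*(I) $c_k\le1/p+Ra_k$ for all $k\ge1$;*

*(II) $R\,T(p)+F(p)\ge0$ for all $T\in\{T_1,T_2\}$ and $F\in\{F_*,F_1,F_2,\dots\}$.*

*Then the rule has ratio at least $1-1/D$ for either standard weighting.*

*Proof.* First take Johnson's weighting, and use the budgets $\delta=1/D$ and $B_k=\delta c_k$. Divide the bounds (2.1) by $\delta a_k$, so that the drop is measured per unit of support. The three cases give at least $T_k$, $F_*$ and $F_k$, evaluated at the probability of $\pi_x$.

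If a support is zero, then all affected clauses of positive weight become satisfied, and the budget does not increase. So assume that both supports are positive.

Suppose that $\pi_x$ is the majority value. For $k\ge2$,
$$T_{k+1}(p)-T_k(p)=\frac{1-(1-p)(2c_k-c_{k-1})}{a_k}\ge0 .$$
Hence (II) implies that the expected drop is nonnegative.

Suppose that $\pi_x$ is the minority value. We have $F_*(1-p)=2p$ and $F_1(1-p)\ge4p-1\ge2p$. For $k\ge2$, admissibility gives
$$c_k-(1-p)c_{k-1}=p+(c_k-1)-(1-p)(c_{k-1}-1)\ge p,$$
so $F_k(1-p)\ge2p$ too. It therefore suffices that $T_k(1-p)+2Rp\ge0$, that is,
$$c_{k-1}\le1/p+2Ra_k .$$
For $k\ge2$ this is (I). For $k=1$, condition (I) gives $1/p+2R\ge3+R\ge D$.

For the weighting of [10], use $B_k=3\delta$ for all $k\ge1$. Unit clauses contribute as before. A longer clause contributes at least $T_2$ if it contains the true literal, and at least $F_*$ otherwise. The same inequalities finish the proof. □

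### 3.3 The Optimal Rule and Its Performance.

> **for** each variable $x$, in the given order, **do**
>
> 1. Compute $\mu_0,\mu_1$ and choose $b$ with $\mu_b\ge\mu_{1-b}$.
> 2. If $\mu_{1-b}=0$, let $p=1$. Otherwise let $R=\mu_b/\mu_{1-b}$ and
> $$p=\begin{cases}1/(3-R)&\text{if }R\le3/2,\\ 1-1/(2R)&\text{if }R\ge3/2.\end{cases}$$
> 3. Set $x=b$ with probability $p$, and $x=1-b$ otherwise.

Figure 1: An optimal support rule.

*Proof of the guarantee in Theorem 1.1.* We apply Lemma 3.2 with $D=(5+\sqrt7)/2\in(3.82,3.83)$, for which $1-1/D=(4+\sqrt7)/9$. Put
$$c_k=(1+2^{-k/2})^2\qquad(k\ge2).$$
We have $2c_2-c_1=3/2$, and $2c_k-c_{k-1}=1+(4-2\sqrt2)2^{-k/2}$ for $k\ge3$. So the sequence is admissible.

*Condition (I).* Let $R\ge3/2$. For $k=1$ the condition is equivalent to $(2R-3)(R-1)\ge0$. For $k\ge2$, the AM–GM inequality gives
$$\frac1p+Ra_k=1+\frac1{2R-1}+(2R-1)\frac{a_k}2+\frac{a_k}2\ge\Big(1+\sqrt{a_k/2}\Big)^2=c_k .$$
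For $R\le3/2$ we have $1/p+Ra_k=3-(1-a_k)R$, which is smallest at $R=3/2$.

*Condition (II) for $R\le3/2$.* For the four pairs below, $(RT+F)/p$ is a quadratic in $R$ with positive leading coefficient.

| Pair | $(RT+F)/p$ | Discriminant |
|---|---|---|
| $T_1,F_1$ | $(D-1)R^2-2DR+9-D$ | $2((2D-5)^2-7)=0$ |
| $T_1,F_*$ | $(D-1)R^2-(2D-1)R+4$ | $(2D-5)^2-8=-1$ |
| $T_2,F_1$ | $4R^2-9R+9-D$ | $16D-63<0$ |
| $T_2,F_*$ | $4(R-1)^2$ | $0$ |

All four are therefore nonnegative. The other pairs reduce to these, because $p\le2/3$. Indeed,
$$F_2-F_1=\tfrac32-(6-D)p\ge0 .$$
For $k\ge3$ we have $c_{k-1}/c_k\le c_2/c_3<5/4$ and $c_k/a_k\ge4$. Hence $F_k\ge4-5p\ge F_*$.

*Condition (II) for $R\ge3/2$.* Here $RT_1=R-D/2\le2R-3=RT_2$, so only $T_1$ matters. First, $RT_1+F_*=R+1/R-D/2\ge0$. Next,
$$RT_1+F_k=R+\frac{c_{k-1}}{2Ra_k}-\frac D2-\frac{c_{k-1}-c_k}{a_k}\ \ge\ \sqrt{\frac{2c_{k-1}}{a_k}}-\frac D2-\frac{c_{k-1}-c_k}{a_k}.$$
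For $k=1$ the right side is $\sqrt{2D}-(3D/2-3)>2.76-2.75$. For $k=2$ it is $\sqrt{12}-(D+3)/2>3.46-3.42$. For $k\ge3$ put $r=a_k^{-1/2}\ge2$. The right side is then
$$(2\sqrt2-2)r+\sqrt2-\frac{D+1}2>3-\frac52 .$$
This proves (II) and the theorem. □

## 4 Does Memory Help?

An algorithm with memory may correlate its decisions, so the concentration argument of Sect. 2.3 no longer applies. We use a different construction. It first contains contradictory unit clauses, which we remove afterwards.

Choose a real $s\ge3$ such that, with $d=2s+1$, the number $K=d\,a_1/a_2$ is an integer. For the standard weightings we take $s=3$, $d=7$ and $K=14$.

### 4.1 Sources and Sinks.

Let $M$ be a large integer and $m=M^2$. The formula $\psi$ has $m$ *sources*, each with $K$ *sinks* of its own. For every source $x$ and each of its sinks $y$, it contains

- the clause $x\vee y$ with weight $s+1$ and the clause $\bar x\vee\bar y$ with weight $s$;
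- the unit clause $y$ with weight $s$;
- a further pair of unit clauses $y,\bar y$, each with weight $sd$.

A sink is *pending* if it is unprocessed and its source has been processed. The order is drawn in advance as follows. Suppose that some source remains and that $P$ sinks are pending. The next variable is the next source with probability $M/(M+P)$, and it is any given pending sink with probability $1/(M+P)$. The sinks left after the last source come at the end.

Call a sink *live* if its source was set to $0$. The unit clauses $y$ and $\bar y$ of a live sink have weights $(s+1)d$ and $sd$. By the choice of $K$, sources and live sinks thus show the same supports, namely $a_1d\,(s+1,s)$. For any other sink both unit weights equal $s(d+1)$.

**Lemma 4.1.** *Every algorithm that observes only supports has, on $\psi$ in this random order,*
$$\mathbb E[\mathrm{Unsat}]\ge Km\Big(s(d+1)-\frac{s^2}{4d}-O(1/M)\Big).$$
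*The implied constant depends only on $s$ and $K$.*

*Proof.* We may fix the coins of the algorithm. At any time let
$$\Lambda=Ks\cdot\#\{\text{sources set to }0\}-d\cdot\#\{\text{live sinks set to }0\}.$$
At the end, $\mathrm{Unsat}=Km\,s(d+1)-\Lambda$.

Let $Y$ be the number of pending live sinks, and put
$$\Phi(Y)=\frac{dY(Y+1)}{2KM}-sY\ \ge\ -\frac{KMs^2}{2d}.$$
Then
$$\Phi(Y-1)-\Phi(Y)=s-\frac{dY}{KM},\qquad\Phi(Y+K)-\Phi(Y)=\frac{dY}M+\frac{d(K+1)}{2M}-Ks .$$

Condition on a history in which some source remains. The algorithm gives the same answer whether the next variable is a source or a live sink. Any other sink changes neither $\Lambda$ nor $Y$. We compute $M+P$ times the expected change of $\Lambda+\Phi(Y)$. If the answer is $1$, this is $sY-dY^2/(KM)$. If the answer is $0$, it is
$$M\Big(\frac{dY}M+\frac{d(K+1)}{2M}\Big)+Y\Big(s-d-\frac{dY}{KM}\Big)=\frac{d(K+1)}2+sY-\frac{dY^2}{KM}.$$
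Both values are at most $cM$, where
$$c=\frac{Ks^2}{4d}+\frac{d(K+1)}{2M}.$$

Hence $\Lambda+\Phi(Y)-c\cdot\#\{\text{processed sources}\}$ is a supermartingale until the last source has been processed. It starts at zero, and this stopping time is bounded. Afterwards $\Lambda$ can only decrease. The final value therefore satisfies $\mathbb E[\Lambda]\le cm+KMs^2/(2d)$, and the lemma follows from $m=M^2$. □

### 4.2 A Satisfiable Formula.

We let the algorithm create the contradictory pairs itself. For this we use the equivalences from the tight example of [10], with concealed signs as in [9].

*Proof of Theorem 1.4.* Delete the pairs of weight $sd$ from $\psi$. Put new variables $z_1,\dots,z_n$ at the front of the order. Choose literals $\hat z_i\in\{z_i,\bar z_i\}$ independently and uniformly. For every $i$ and every sink $y$, add the clauses $\hat z_i\vee\bar y$ and $\neg\hat z_i\vee y$, each with weight $2sd/n$.

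Also add a last variable $t$. For every source or sink $x$, add the clauses $x\vee t$ and $\bar x\vee t$, with independent weights uniform in $[0,\eta]$. These clauses add noise to the supports.

The formula is satisfied by setting the sources to $0$ and making all sinks, all $\hat z_i$ and $t$ true. Its weight is
$$W=Km\,(d+s+4sd+O(\eta))=Km\,(8s^2+7s+1+O(\eta)).$$

Let $\mathcal A$ be an algorithm as in the theorem. The supports of the $z_i$ do not depend on the signs. So if $\xi$ is the fraction of the $\hat z_i$ that $\mathcal A$ makes true, then $n\xi$ is binomial with parameters $n$ and $1/2$. It is independent of the coins of $\mathcal A$, of the remaining order and of the noise. In place of its deleted pair, each sink receives unit clauses of weights $2sd\xi$ and $2sd(1-\xi)$.

Define an algorithm $\mathcal A'$ for $\psi$. It feeds $\mathcal A$ the fixed supports of the $z_i$. It then passes on the supports it observes, adding noise with the above distribution, and copies the decisions of $\mathcal A$.

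As long as the decisions agree, the inputs of $\mathcal A$ in the two experiments differ only by a shift of size $O(|\xi-1/2|)$ at each sink. A uniform distribution on an interval of length $a_2\eta$ and its shift by $\zeta$ have total variation distance at most $|\zeta|/(a_2\eta)$. For fixed $M$ and $\eta$, the two runs can therefore be coupled so that all decisions on sources and sinks agree with probability $1-o(1)$ as $n\to\infty$. When they agree, $\mathcal A$ falsifies at least as much weight as $\mathcal A'$, up to $O(Km|\xi-1/2|)$.

Apply Lemma 4.1 to $\mathcal A'$. Let $n\to\infty$, then $\eta\to0$, then $M\to\infty$. Averaging over the random instance shows that the ratio of $\mathcal A$ is at most
$$1-\frac{s(d+1)-s^2/(4d)}{8s^2+7s+1}=\frac34-\frac{s^2-s-1}{4(2s+1)(8s^2+7s+1)}<\frac34 .$$
For $s=3$ this equals $\frac34-\frac5{2632}$. □

For the standard weightings, the best ratio with memory thus lies between $0.7384$ and $0.7482$. We leave its exact value open.

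## A Proof of Theorem 1.2

*Upper bound for CR.* Take the clauses $x_i\vee\bar y_j$ and $\bar x_i\vee y_j$ with weight one, for $1\le i,j\le n$. This is the tight example for the Slack–Algorithm in [10]. Add each unit clause $y_j$ with weight $(\sqrt3-1)n/2$. The formula is satisfiable and has weight $(3+\sqrt3)n^2/2$.

Process the $x_i$ first. CR decides them by fair coins. With probability $1-o(1)$, the unit clauses $y_j$ and $\bar y_j$ then have weights $\sqrt3n/2+o(n)$ and $n/2+o(n)$. On unit weights $w_1,w_0$, CR falsifies the expected weight $2w_1w_0/(w_1+w_0)$. The falsified fraction therefore tends to
$$\frac{\sqrt3}{\sqrt3+1}\cdot\frac2{3+\sqrt3}=2-\sqrt3 .$$

*Upper bound with cancellation.* On 2CNF formulae this variant is a local rule. Let $1-\delta$ be its ratio on satisfiable ones. The rule is continuous at the profile $(1,0,0,\sqrt2)$, where $p_1=2-\sqrt2$. So Theorem 2.1 gives, at this profile,
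$$0\le S_1=(3-2\sqrt2)\alpha+\sqrt2\,\delta-(\sqrt2-1).$$
Since $\alpha\le\delta$, we obtain
$$\delta\ge\frac{\sqrt2-1}{3-\sqrt2}=\frac{2\sqrt2-1}7 .$$

*The guarantees.* We apply Lemma 3.2 with $p=R/(R+1)$, with $3\le D\le1+2\sqrt2$, and with
$$c_k=1+2\sqrt{a_k}\qquad(k\ge1).$$
For $k\ge2$ we have $2c_k-c_{k-1}=1+(4-2\sqrt2)\sqrt{a_k}\in[1,2]$, so the sequence is admissible. Condition (I) reads $2\sqrt{a_k}\le1/R+Ra_k$ and holds by AM–GM.

For (II), let $k\ge2$ and $r=a_k^{-1/2}\ge\sqrt2$. Then
$$(R+1)F_k=r^2+2r-2(\sqrt2-1)rR\ \ge\ r^2+2r-rR .$$
This gives the last two rows of the table below, and the other rows follow by substitution. The last column says when the discriminant is nonpositive.

| Pair | Lower bound on $(R+1)(RT+F)$ | Nonnegative if |
|---|---|---|
| $T_1,F_1$ | $R^2-(2D-4)R+3$ | $D\le2+\sqrt3$ |
| $T_1,F_*$ | $R^2-(D-1)R+2$ | $D\le1+2\sqrt2$ |
| $T_2,F_1$ | $2R^2-(D+1)R+3$ | $D\le2\sqrt6-1$ |
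| $T_2,F_*$ | $2(R-1)^2$ | always |
| $T_1,F_k$ | $R^2-(2\sqrt2+r)R+r^2+2r$ | $8\le3r^2+(8-4\sqrt2)r$ |
| $T_2,F_k$ | $2R^2-(4+r)R+r^2+2r$ | $16\le7r^2+8r$ |

The last two conditions hold for all $r\ge\sqrt2$. For $D=2+\sqrt3$ all six hold, so CR has ratio at least $1-1/D=\sqrt3-1$.

For the variant with cancellation take $D=1+2\sqrt2$. All conditions except the first still hold. A cancelled pair of unit clauses, each of weight $w$, has budget $(\delta+B_1)w=4\delta w\ge w$ before the step and budget exactly $w$ after it. To the remaining clauses we apply the proof of Lemma 3.2, with the reduced supports. Among these clauses at most one literal of $x$ has unit clauses, so the pair $T_1,F_1$ is never needed. The ratio is therefore at least $1-1/D=(8-2\sqrt2)/7$. □
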